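\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\proof}{\noindent{\sc Proof.\quad}}
\newcommand{\pend}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{The Minty variational principle for weak minimality\\ without pseudoconcavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Banach image spaces in which pseudoconcavity can be removed from the scalarized Minty variational principle of Crespi, Rocca and Schrage. For Lipschitz vector functions and all ordering cones, and for lower semicontinuous ones and all cones with a bounded base, this is possible if and only if every Lipschitz curve in the space has a point where all its scalarizations are differentiable. Asplund spaces and spaces with the Radon--Nikod\'ym property satisfy this condition.

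We also prove a set-valued principle which contains the original theorem and needs no compactness, and we settle the case of spaces of continuous functions with the pointwise order.
\end{abstract}

\section{Introduction}

The Minty variational principle says that a solution of a Minty variational inequality of differential type minimizes the primitive function. For real-valued functions it needs only lower semicontinuity along rays \cite{CGR04}. For vector functions some convexity is required. Differentiable functions into $\R^m$ with the Pareto cone were studied by Giannessi \cite{Gia} and by Yang, Yang and Teo \cite{YYT}. Crespi, Ginchev and Rocca \cite{CGR08} treated nondifferentiable functions with pseudoconvex scalarizations and arbitrary ordering cones in $\R^m$; see also \cite{AL}.

Crespi, Rocca and Schrage \cite[Theorem 3.1]{CRS} carried the principle over to weak minimizers of set-valued functions $F$ with values in a locally convex space. They assume that $F(x_0)$ is compact, that $F$ is radially upper Hausdorff continuous on a star shaped domain, and that all scalarizations are proper, radially pseudoconvex and radially \emph{pseudoconcave}. As they observe after their Corollary 3.4, the stronger convexity assumption is a loss with respect to the finite dimensional result \cite[Theorem 3.7]{CGR08}. The related papers \cite{CHS}, \cite{CS1}, \cite{CS2} concern either convex functions or a stronger notion of minimality. This leaves the question of when pseudoconcavity can be removed.

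Our main result, Theorem \ref{thm:char}, answers it by a property of the image space. A Banach space $Y$ has property (SD) if for every Lipschitz curve $g$ in $Y$ there is one null set outside which all functions $y^*\circ g$, $y^*\in Y^*$, are differentiable. In such a space pseudoconcavity is not needed for vector functions of bounded variation, nor for Lipschitz translates of convex set-valued functions, whatever the ordering cone. If the cone has a bounded base, lower semicontinuity can replace bounded variation. For vector functions, only the extreme scalarizations have to be pseudoconvex. Conversely, \emph{every} Banach space without (SD) carries a cone with a bounded base and a Lipschitz function for which the principle fails. This converse is the main work of the paper. Among weakly sequentially complete spaces, the principle thus characterizes the Radon--Nikod\'ym property.

The set-valued statements come from Theorem \ref{thm:set}, which contains \cite[Theorem 3.1]{CRS}. It needs neither compactness nor properness, and it uses continuity at $x_0$ only. We also show that restrictions of the above kind are unavoidable. Pseudoconvexity alone is insufficient for two-valued functions in the plane, and for continuous vector functions and a suitable cone in every infinite dimensional Banach space.

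Section 2 fixes the notation and introduces property (SD). In Section 3 we prove the sufficient conditions, then the characterization, and then the results on other cones and functions. Section 4 summarizes the outcome for vector optimization. Two lemmas from real analysis are proved in the Appendix.

\section{Preliminaries}

Let $X$ be a real vector space and $Y$ a real locally convex Hausdorff space with dual $Y^*$. An \emph{ordering cone} is a closed convex cone $C\neq Y$ with nonempty interior. We write $C^+$ for its positive dual cone, fix $e\in\Int C$ and use the weak$^*$ compact base
\[
W^*=\{w^*\in C^+\mid w^*(e)=1\}.
\]
Nothing below depends on the choice of the base. A vector $y$ belongs to $C$ (to $\Int C$) if and only if $w^*(y)\geq0$ ($w^*(y)>0$) for all $w^*\in W^*$.

Suppose that $Y$ is a Banach space. Then $C$ has a \emph{bounded base} if some $\ell\in Y^*$ satisfies $\|y\|\leq\ell(y)$ on $C$. If $\Delta\subseteq Y^*$ is nonempty, convex and weak$^*$ compact, and all its elements are positive at one and the same vector, then
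\begin{equation}\label{eq:cone}
C_\Delta=\{y\in Y\mid \forall y^*\in\Delta:\ y^*(y)\geq0\}
\end{equation}
is an ordering cone. The cone $\R_+\Delta$ is weak$^*$ closed, so $C_\Delta^+=\R_+\Delta$ by the bipolar theorem.

For $F:X\to\mathcal P(Y)$ let $\dom F=\{x\mid F(x)\neq\emptyset\}$. The \emph{scalarizations} of $F$ are
\[
\vp_{w^*}(x)=\inf\{w^*(y)\mid y\in F(x)\},\qquad w^*\in W^*.
\]
For $A,B\subseteq Y$ we write $A\ll B$ if $B+U\subseteq A+C$ for some neighborhood $U$ of $0$.

\begin{definition}\cite[Definition 2.6]{CRS}
A point $x_0\in\dom F$ is a weak minimizer of $F$ if $F(x_0)+C=Y$, or if no $x\in X$ satisfies $F(x)\ll F(x_0)$.
\end{definition}

A vector function $f:S\subseteq X\to Y$ is identified with the function equal to $\{f(x)\}$ on $S$ and to $\emptyset$ elsewhere. Weak minimality then means weak efficiency: $f(x_0)-f(x)\notin\Int C$ for all $x\in S$.

At a point $x$ where an extended real-valued function $\vp$ is finite, its lower Dini derivative is
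\[
\vp^\downarrow(x,u)=\liminf_{h\downarrow0}\frac{\vp(x+hu)-\vp(x)}{h}.
\]
As in \cite{CRS}, $\vp$ is \emph{pseudoconvex} if $\vp(a)<\vp(b)$ implies $\vp^\downarrow(b,a-b)<0$, and \emph{pseudoconcave} if $\vp(a)>\vp(b)$ implies $\vp^\downarrow(b,a-b)>0$. We require these implications only when $\vp(b)$ is finite. The scalarized Minty variational inequality is
\begin{equation}\label{eq:mvi}\tag{$mvi$}
\forall x\in\dom F,\ \exists w^*\in W^*:\quad \vp_{w^*}(x)\neq-\infty\ \text{ and }\ \vp_{w^*}^\downarrow(x,x_0-x)\leq0 .
\end{equation}
For proper scalarizations this is the inequality of \cite[Theorem 3.1]{CRS}, which holds automatically outside $\dom F$. The clause on $-\infty$ is taken from \cite{CS1}.

\emph{Throughout, $\dom F$ is star shaped at $x_0\in\dom F$.} For $x\in\dom F$ we put $x_t=x_0+t(x-x_0)$. A function $\vp$ has a property \emph{radially} if $t\mapsto\vp(x_t)$ has it on $[0,1]$ for every $x\in\dom F$. Our continuity assumption at $x_0$ is
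\begin{equation}\label{eq:H}\tag{H}
\forall x\in\dom F,\ \forall\eps>0,\ \exists\tau\in(0,1),\ \forall t\in[0,\tau]:\quad F(x_t)\subseteq F(x_0)-\eps e+C.
\end{equation}
Since $-\eps e+C$ is a neighborhood of $0$, radial upper Hausdorff continuity implies \eqref{eq:H}. The next lemma is a version, free of compactness, of the first part of the proof of \cite[Theorem 3.1]{CRS}.

\begin{lemma}\label{lem:descent}
Assume \eqref{eq:H}. If $x_0$ is not a weak minimizer, there are $x\in\dom F\setminus\{x_0\}$, $\eps>0$ and $\tau\in(0,1)$ such that
\[
\forall w^*\in W^*,\ \forall t\in[0,\tau]:\quad \vp_{w^*}(x)+\eps\leq\vp_{w^*}(x_t).
\]
\end{lemma}
\proof
We have $F(x_0)+U\subseteq F(x)+C$ for some $x\in\dom F$ and some neighborhood $U$ of $0$. If $x=x_0$, then $F(x_0)+C$ is stable under addition of $U$ and hence equals $Y$, which is excluded. Choose $\eps>0$ with $-2\eps e\in U$ and take $\tau$ from \eqref{eq:H}. Then $F(x_t)\subseteq F(x)+\eps e+C$ for $t\leq\tau$.
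\pend

The following facts are known, compare \cite[Propositions 4.13 and 4.14]{CHS}.

\begin{lemma}\label{lem:mono}
Let $\vp:[0,1]\to\R$ be lower semicontinuous (l.s.c.) and pseudoconvex. Then $\vp$ is strictly decreasing on every interval on which $\vp>\vp(1)$. Moreover, $\vp\leq\max\{\vp(0),\vp(1)\}$.
\end{lemma}
\proof
If $\vp>\vp(1)$ on $[a,b]$, then $\vp^\downarrow(t,1)<0$ there. So the minimum of $\vp$ over $[a,b]$ is attained at $b$ and nowhere else. This proves the first claim. If $\vp(t)>\max\{\vp(0),\vp(1)\}$, the same inequality holds near $t$. The first claim, applied to $\vp$ and to $\vp(1-\cdot)$, makes $\vp$ both strictly decreasing and strictly increasing near $t$, which is absurd.
\pend

\begin{definition}
A curve $g:[0,1]\to Y$ in a Banach space is scalarly differentiable at $t\in(0,1)$ if $y^*\circ g$ is differentiable at $t$ for every $y^*\in Y^*$. The space $Y$ has property {\rm(SD)} if every Lipschitz curve in $Y$ is scalarly differentiable at almost every point.
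\end{definition}

The derivative is not required to be an element of $Y$. Recall that $Y$ has the Radon--Nikod\'ym property (RNP) if and only if every Lipschitz curve in $Y$ is differentiable in norm almost everywhere \cite[Chapter 5]{BL}, and that $Y$ is an Asplund space if and only if its separable subspaces have separable duals.

\begin{proposition}\label{prop:SD}
Spaces with the RNP and Asplund spaces have {\rm(SD)}. A weakly sequentially complete space with {\rm(SD)} has the RNP.
\end{proposition}
\proof
The RNP clearly implies (SD). Let $g$ be a Lipschitz curve and $Z$ the closed linear span of its range, which is separable. If $Y$ is Asplund, take a dense sequence $(z_n^*)$ in $Z^*$. At almost every $t$ all $z_n^*\circ g$ are differentiable. As the difference quotients of $g$ are bounded, every $z^*\circ g$ is differentiable at such a $t$.

If $Y$ is weakly sequentially complete and has (SD), then $n(g(t+1/n)-g(t))$ has a weak limit $g'(t)\in Z$ for almost every $t$. The function $g'$ is bounded and weakly measurable, hence Bochner integrable by Pettis' theorem. Testing with functionals gives $g(t)=g(0)+\int_0^tg'$, so $g$ is differentiable almost everywhere.
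\pend

Property (SD) passes to closed subspaces and to finite products. Hence $c_0\times\ell^1$ has it, although this space is not Asplund and lacks the RNP. The space $L^1[0,1]$, and every space containing it, fails (SD).

\begin{lemma}\label{lem:BV}
If $Y$ has {\rm(SD)}, every curve $g:[0,1]\to Y$ of bounded variation is scalarly differentiable almost everywhere.
\end{lemma}
\proof
Let $\sigma(t)$ be $t$ plus the variation of $g$ on $[0,t]$. Then $g=\tilde g\circ\sigma$, where $\tilde g$ is $1$-Lipschitz on the range of $\sigma$. Extend $\tilde g$ to $[0,\sigma(1)]$, by continuity and then affinely across the gaps. Since $|t-t'|\leq|\sigma(t)-\sigma(t')|$, preimages of null sets under $\sigma$ are null. Since $\sigma$ is differentiable almost everywhere, the chain rule gives the claim.
\pend

\section{Main results}

\subsection{Minty variational principle}

Pseudoconvexity controls the derivative in the direction of descent, while \eqref{eq:mvi} involves the opposite direction. We single out the points where the two are linked.

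\begin{definition}
A point $z\in\dom F\setminus\{x_0\}$ is regular if, for all $w^*\in W^*$ with $\vp_{w^*}(z)\neq-\infty$,
\[
\vp_{w^*}^\downarrow(z,z-x_0)<0\quad\Rightarrow\quad\vp_{w^*}^\downarrow(z,x_0-z)>0 .
\]
\end{definition}

\begin{theorem}\label{thm:set}
Let $F:X\to\mathcal P(Y)$ satisfy \eqref{eq:H} and have radially pseudoconvex scalarizations. Assume that for each $x\in\dom F\setminus\{x_0\}$ the segment $\{x_t\mid 0<t\leq1\}$ contains a regular point. Then \eqref{eq:mvi} implies that $x_0$ is a weak minimizer of $F$.
\end{theorem}
\proof
Suppose that $x_0$ is not a weak minimizer, and take $x$ and $\tau$ from Lemma \ref{lem:descent}. The assumption, applied to $x_\tau$, gives a regular point $z=x_t$ with $0<t\leq\tau$. Let $\vp_{w^*}(z)\neq-\infty$. Then $\vp_{w^*}(x)<\vp_{w^*}(z)$, so $\vp_{w^*}^\downarrow(z,x-z)<0$. Since $x-z$ is a positive multiple of $z-x_0$, regularity gives $\vp_{w^*}^\downarrow(z,x_0-z)>0$. Thus \eqref{eq:mvi} fails at $z$.
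\pend

\begin{remark}
Under the assumptions of \cite[Theorem 3.1]{CRS}, every $z\in\dom F\setminus\{x_0\}$ is regular, so that theorem is a special case. Indeed, the scalarizations are then real-valued on $\dom F$ and radially l.s.c. If $\vp_{w^*}^\downarrow(z,z-x_0)<0$, we can write $z=x_t$ with $0<t<1$ and $\vp_{w^*}(x)<\vp_{w^*}(z)$. By Lemma \ref{lem:mono}, $s\mapsto\vp_{w^*}(x_s)$ is strictly decreasing near $t$, and pseudoconcavity gives $\vp_{w^*}^\downarrow(z,x_0-z)>0$. All these points are also regular if the scalarizations are radially convex, which covers \cite[Corollary 3.3]{CRS}.
\end{remark}

In the next result, regular points exist automatically.

\begin{corollary}\label{cor:set}
Let $E$ be a Banach space in which every Lipschitz curve has a point of scalar differentiability. Let $F$ satisfy \eqref{eq:H} and have radially pseudoconvex scalarizations which, on $\dom F$, are of the form
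\[
\vp_{w^*}=\ell_{w^*}\circ\Phi+\psi_{w^*},
\]
where $\Phi:\dom F\to E$ is radially Lipschitz, $\ell_{w^*}\in E^*$, and $\psi_{w^*}$ is real-valued and radially convex. Then \eqref{eq:mvi} implies that $x_0$ is a weak minimizer of $F$.
\end{corollary}
\proof
Given $x\in\dom F\setminus\{x_0\}$, let $s\mapsto\Phi(x_s)$ be scalarly differentiable at $t\in(0,1)$, and put $z=x_t$. The derivatives at $z$ in the directions $\pm(z-x_0)$ exist and are finite for both summands. Their sum is zero for $\ell_{w^*}\circ\Phi$ and nonnegative for $\psi_{w^*}$. Hence $z$ is regular.
\pend

For example, if $Y$ has (SD), the choice $E=Y\times\R^n$ gives the required form for
\[
F(x)=f(x)+G(x)+r_1(x)K_1+\dots+r_n(x)K_n .
\]
Here $f$ and $r_i\geq0$ are radially Lipschitz, the sets $K_i\neq\emptyset$ are bounded, and $G$ has real-valued, radially convex scalarizations.

For a vector function $f:S\to Y$ we can do better. It suffices to assume that
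\begin{equation}\label{eq:P}\tag{P}
w^*\circ f\text{ is radially l.s.c.\ and pseudoconvex for each extreme point $w^*$ of $W^*$.}
\end{equation}
For the Pareto cone this is a condition on the components of $f$, as in \cite{YYT}, and not on their convex combinations. Extreme functionals play the same role for quasiconvexity in \cite{BBP}.

\begin{theorem}\label{thm:vector}
Let $Y$ be a Banach space with {\rm(SD)} and let $f:S\to Y$ satisfy \eqref{eq:H} and \eqref{eq:P}. Assume that
\begin{enumerate}[(i)]
\item $f$ is radially of bounded variation, or
\item $C$ has a bounded base.
\end{enumerate}
Then \eqref{eq:mvi} holds if and only if $x_0$ is weakly efficient.
\end{theorem}
\proof
Let $x_0$ be weakly efficient and $x\in S$. The minimum of $w^*(f(x_0)-f(x))$ over $W^*$ is nonpositive and is attained at an extreme point $w^*$. By Lemma \ref{lem:mono}, $w^*(f(x_t))\leq w^*(f(x))$ on $[0,1]$. This gives \eqref{eq:mvi}, and only \eqref{eq:P} has been used.

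Now suppose that $x_0$ is not weakly efficient. Take $x$ and $\tau$ from Lemma \ref{lem:descent} and put $g(t)=f(x_t)$. For every extreme point $w^*$, pseudoconvexity and Lemma \ref{lem:mono} show that
\begin{equation}\label{eq:ext}
w^*\circ g\text{ is decreasing on }[0,\tau],\qquad (w^*\circ g)^\downarrow(t,1)<0\quad(0\leq t\leq\tau).
\end{equation}
By the Krein--Milman theorem, $g(s)-g(t)\in C$ for $s\leq t\leq\tau$. In case (ii), the variation of $g$ on $[0,\tau]$ is therefore at most $\ell(g(0)-g(\tau))$. So in both cases Lemma \ref{lem:BV} gives a point $t\in(0,\tau)$ of scalar differentiability of $g$.

Put $\zeta(w^*)=(w^*\circ g)'(t)$. The vectors $n(g(t+1/n)-g(t))$ form a weakly Cauchy, hence bounded, sequence. Thus $\zeta$ is the pointwise limit of a uniformly bounded sequence of continuous affine functions on $W^*$. By \eqref{eq:ext}, the Baire set $\{\zeta\geq0\}$ contains no extreme point. By the Choquet--Bishop--de Leeuw theorem \cite[Section 4]{Phe}, each $w^*\in W^*$ is the barycenter of a probability measure $\nu$ that vanishes on all Baire sets without extreme points. Dominated convergence gives $\zeta(w^*)=\int\zeta\,d\nu<0$. Hence
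\[
\forall w^*\in W^*:\quad (w^*\circ f)^\downarrow(x_t,x_0-x_t)=-t\,\zeta(w^*)>0,
\]
and \eqref{eq:mvi} fails.
\pend

\subsection{Characterization of the image spaces}

By a \emph{counterexample} for an ordering cone $C$ we mean a continuous $f:[0,1]\to Y$ such that all $w^*\circ f$, $w^*\in W^*$, are strictly decreasing and pseudoconvex, and $x_0=0$ solves \eqref{eq:mvi}. Such an $f$ satisfies \eqref{eq:H} and \eqref{eq:P}. But $f(0)-f(1)\in\Int C$, so $0$ is not weakly efficient.

\begin{theorem}\label{thm:char}
For a Banach space $Y\neq\{0\}$ the following are equivalent.
\begin{enumerate}[(a)]
\item $Y$ has {\rm(SD)}.
\item Every Lipschitz curve in $Y$ has at least one point of scalar differentiability.
\item For every ordering cone in $Y$, \eqref{eq:mvi} implies weak minimality for all $F=f+G$ that satisfy \eqref{eq:H} and have radially pseudoconvex scalarizations, where $f$ is a radially Lipschitz vector function and the set-valued function $G$ has real-valued, radially convex scalarizations on $\dom F$.
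\item For every ordering cone in $Y$ with a bounded base, \eqref{eq:mvi} is equivalent to weak efficiency for all vector functions satisfying \eqref{eq:H} and \eqref{eq:P}.
\item No ordering cone in $Y$ with a bounded base admits a Lipschitz counterexample.
\end{enumerate}
\end{theorem}

The proof uses two lemmas, which are proved in the Appendix. We write $|B|$ for Lebesgue measure, $D^+$ for the upper right and $D_-$ for the lower left Dini derivative. The first lemma turns information about a kernel on squares $B\times B$ into one-sided information at almost every point of the diagonal. The behavior of measurable kernels near the diagonal is studied, for other purposes, in the theory of virtual continuity \cite{VZP}.

\begin{lemma}\label{lem:rearr}
Let $A\subseteq\R$ be compact with $|A|>0$, and let $\mu$ be the normalized Lebesgue measure on $A$. Let $\delta>0$ and let $b:A\times A\to\R$ be a bounded Borel function with
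\begin{equation}\label{eq:b}
\essinf_{B\times B}b\leq0,\qquad\esssup_{B\times B}b\geq\delta\qquad\text{for all non-null Borel sets }B\subseteq A .
\end{equation}
Then there is a Borel map $\pi:[0,1)\to A$, carrying Lebesgue measure to $\mu$, such that for almost every $t$
\begin{equation}\label{eq:sides}
\liminf_{h\downarrow0}\frac1h\int_{t-h}^tb(\pi(t),\pi(r))\,dr\leq0,\qquad
\limsup_{h\downarrow0}\frac1h\int_t^{t+h}b(\pi(t),\pi(r))\,dr\geq\delta .
\end{equation}
\end{lemma}

Pseudoconvexity and \eqref{eq:mvi} have to hold at every point. The second lemma takes care of the exceptional null sets.

\begin{lemma}\label{lem:null}
For every null set $N\subseteq\R$ there are nondecreasing $1$-Lipschitz functions $v_1,v_2,v_3:\R\to\R$ with the following properties.
\begin{enumerate}[(i)]
\item $v_1(t)+v_2(t)=t$ for all $t$, and $D^+v_1=D^+v_2=1$ on $N$. At almost every point one of $v_1'$, $v_2'$ vanishes.
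\item $D^+v_3>0$ everywhere, and $D_-v_3=0$ on $N$.
\end{enumerate}
\end{lemma}

\noindent{\sc Proof of Theorem \ref{thm:char}.}\quad
The implications (a)$\Rightarrow$(b), (c)$\Rightarrow$(e) and (d)$\Rightarrow$(e) are immediate. Corollary \ref{cor:set} gives (b)$\Rightarrow$(c), and Theorem \ref{thm:vector} gives (a)$\Rightarrow$(d). It remains to construct a cone and a counterexample when (SD) fails.

Let $g:[0,1]\to Y$ be $1$-Lipschitz and suppose that the set of points where it is not scalarly differentiable is not null. Extend $g$ to $\R$ by constants. Let $Z$ be the closed linear span of its range, and put $Q_h(s)=(g(s+h)-g(s))/h$.

\medskip\noindent\emph{Step 1: a kernel which oscillates on every square.}
As $Z$ is separable, the unit ball $B_{Z^*}$ is weak$^*$ compact and metrizable. The function
\[
\omega(s,z^*)=\limsup_{h\to0}z^*(Q_h(s))-\liminf_{h\to0}z^*(Q_h(s))
\]
is Borel on $(0,1)\times B_{Z^*}$, because $h$ may be restricted to rational values. For some $\delta>0$ the projection of $\{\omega>\delta\}$ to $(0,1)$ is not null. By the Jankov--von Neumann theorem \cite[18.1 and 21.10]{Kec}, this projection is Lebesgue measurable and $\{\omega>\delta\}$ has a Lebesgue measurable selection over it. Lusin's theorem then gives a compact non-null $A\subseteq(0,1)$ and a weak$^*$ continuous map $A\ni s\mapsto z_s^*\in B_{Z^*}$ with $\omega(s,z_s^*)>\delta$.

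The formula $T1_{[t,t']}=g(t')-g(t)$ defines a bounded operator from $L^1[0,1]$ to $Z$, with $T^*z^*=(z^*\circ g)'$. We restrict $T$ to $L^1(A)$. The bounded Borel function $a(s,t)=\limsup_nz_s^*(Q_{1/n}(t))$ on $A\times A$ satisfies
\begin{equation}\label{eq:kernel}
a(s,\cdot)=T^*z_s^*\quad\text{in }L^\infty(A),\text{ for every }s\in A.
\end{equation}
We claim that
\begin{equation}\label{eq:osc}
\esssup_{B\times B}a-\essinf_{B\times B}a\geq\delta\qquad\text{for all non-null Borel sets }B\subseteq A.
\end{equation}
Otherwise, by Fubini's theorem, there is a density point $s\in B$ of $B$ such that $a(s,\cdot)$ lies almost everywhere on $B$ in a closed interval of length less than $\delta$. Now $z_s^*(Q_h(s))$ is the mean of the bounded function $(z_s^*\circ g)'$ between $s$ and $s+h$. So its cluster points as $h\to0$ lie in that interval, contrary to $\omega(s,z_s^*)>\delta$.

\medskip\noindent\emph{Step 2: infinitely many free coordinates.}
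Define $R:Z\to L^2(A)$ by $(Rz)(s)=z_s^*(z)$. We construct bounded sequences $(y_i)$ in $Z$ and $(y_i^*)$ in $Z^*$ which are biorthogonal and satisfy
\begin{equation}\label{eq:small}
\|Ry_i\|_{L^2(A)}+\|T^*y_i^*\|_{L^2(A)}\leq2^{-i}.
\end{equation}
Suppose that the pairs with index $j<i$ have been found, and let $\eta>0$. The map
\[
s\mapsto\big(T^*z_s^*,(z_s^*(y_j))_{j<i}\big)
\]
has values in the separable space $L^2(A)\times\R^{i-1}$. Hence some set $B\subseteq A$ which is not null has an image of diameter less than $\eta$. Fix $s'\in B$. The Lipschitz curves $R\circ g$, $z_{s'}^*\circ g$ and $y_j^*\circ g$, $j<i$, have values in Hilbert spaces. So there is $s\in B$ at which all of them are differentiable in norm. Since $\omega(s,z_s^*)>\delta$, we can choose small $h,h'$ such that $y=Q_h(s)-Q_{h'}(s)$ satisfies
\[
z_s^*(y)>\delta,\qquad \|Ry\|_{L^2(A)}<\eta,\qquad |z_{s'}^*(y)|<\eta,\qquad|y_j^*(y)|<\eta\quad(j<i).
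\]
Put $y^*=z_s^*-z_{s'}^*$. Then $\|y\|,\|y^*\|\leq2$ and $y^*(y)>\delta-\eta$. Also $\|T^*y^*\|_{L^2(A)}<\eta$ and $|y^*(y_j)|<\eta$ for $j<i$. The elements
\[
\tilde y=y-\sum_{j<i}y_j^*(y)y_j,\qquad\tilde y^*=y^*-\sum_{j<i}y^*(y_j)y_j^*
\]
differ from $y$ and $y^*$ by $O(\eta)$, and $y_j^*(\tilde y)=\tilde y^*(y_j)=0$ for $j<i$. For small $\eta$, the pair $y_i=\tilde y$, $y_i^*=\tilde y^*/\tilde y^*(\tilde y)$ satisfies \eqref{eq:small}, with $\|y_i\|\leq3$ and $\|y_i^*\|\leq6/\delta$. This completes the induction.

Put $p_i=Ry_i$ and $q_i=T^*y_i^*$. By \eqref{eq:small} and the theorems of Egorov and Lusin, we may shrink $A$ to a compact non-null set on which all $p_i,q_i$ are continuous and $\sum_i(|p_i|+|q_i|)$ converges uniformly. Now replace $z_s^*$, $T\xi$ and $a(s,t)$ by
\[
z_s^*-\sum_ip_i(s)y_i^*,\qquad T\xi-\sum_i\Big(\int_Aq_i\xi\Big)y_i,\qquad a(s,t)-\sum_ip_i(s)q_i(t),
\]
keeping the old names. Biorthogonality shows that \eqref{eq:kernel} still holds, and that now
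\begin{equation}\label{eq:free}
z_s^*(y_i)=0,\qquad y_i^*\circ T=0\qquad\text{for all }s\in A\text{ and all }i.
\end{equation}
Property \eqref{eq:osc} also survives: the kernel has changed by a continuous function, and every non-null set has non-null subsets of arbitrarily small diameter. Multiplying $z_s^*$, $a$ and $\delta$ by one positive constant, we may assume $|a|\leq1/2$.

\medskip\noindent\emph{Step 3: making the kernel nonnegative.}
All sets in this step are Borel. For non-null $B\subseteq A$ let $m(B)=\essinf_{B\times B}a$. This number does not decrease when $B$ shrinks. Call $B$ \emph{$\eps$-stable} if $m(B')\leq m(B)+\eps$ for all non-null $B'\subseteq B$. Every non-null set contains an $\eps$-stable one: take a subset on which $m$ is within $\eps$ of its supremum over all non-null subsets. By exhaustion we obtain countable partitions $\mathcal A_0=\{A\},\mathcal A_1,\dots$ of $A$ up to null sets, each refining the preceding one, such that the members of $\mathcal A_n$ are $4^{-n}$-stable.

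Discard the null set of points which are missed by some $\mathcal A_n$, and let $P_n(s)$ be the member of $\mathcal A_n$ containing $s$. Put
\[
c(s)=\lim_n m(P_n(s)),\qquad \rho(s,t)=\sum_{n\geq1:\ P_n(s)\neq P_n(t)}4^{1-n},
\]
so that $0\leq c(s)-m(P_n(s))\leq4^{-n}$. Define the bounded Borel function
\[
b(s,t)=a(s,t)-c(s)+\rho(s,t)+(s-t)^2 .
\]
For almost every $(s,t)$ we have $a(s,t)\geq m(P_n(s))\geq c(s)-4^{-n}$ for all $n$ with $P_n(s)=P_n(t)$. If $n$ is the first index with $P_n(s)\neq P_n(t)$, this gives $a(s,t)\geq c(s)-4^{1-n}\geq c(s)-\rho(s,t)$. If there is no such index, it gives $a(s,t)\geq c(s)$. Hence, almost everywhere,
\begin{equation}\label{eq:pos}
b(s,t)\geq(s-t)^2 .
\end{equation}

Next, $b$ satisfies \eqref{eq:b}. Given a non-null $B$ and $n\geq1$, choose a non-null $B'\subseteq B$ of diameter at most $2^{-n}$ inside some $P\in\mathcal A_n$. On $B'\times B'$ we have $\rho\leq\frac43\,4^{-n}$, and so $|b-(a-m(P))|\leq4^{1-n}$. Since $0\leq m(B')-m(P)\leq4^{-n}$, and by \eqref{eq:osc},
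\[
\essinf_{B\times B}b\leq5\cdot4^{-n},\qquad\esssup_{B\times B}b\geq\delta-4^{1-n}.
\]
Letting $n\to\infty$ gives \eqref{eq:b}.

Finally we realize $b$ in $Z$. Relabel the biorthogonal system so that it contains distinct pairs indexed by $1,\dots,7$ and by $(n,P)$, where $n\geq1$ and $P\in\mathcal A_n$. Put
\begin{align*}
\bar y(t)&=y_1+ty_2+t^2y_3+\sum_{n\geq1}2^{1-n}y_{n,P_n(t)},\\
u_s^*&=z_s^*+\Big(\frac43-c(s)+s^2\Big)y_1^*-2sy_2^*+y_3^*-\sum_{n\geq1}2^{1-n}y^*_{n,P_n(s)},\\
T_1\xi&=T\xi+\int_A\xi(t)\bar y(t)\,dt .
\end{align*}
The map $\bar y$ is bounded and Borel, and $s\mapsto u_s^*$ is bounded and weak$^*$ Borel. By \eqref{eq:kernel}, \eqref{eq:free} and $\sum_{n\geq1}4^{1-n}=4/3$,
\begin{equation}\label{eq:real}
T_1^*u_s^*=b(s,\cdot),\qquad u_s^*(y_i)=0,\quad y_i^*\circ T_1=0\quad(i=4,\dots,7).
\end{equation}
Using the theorems of Fubini and Lusin, shrink $A$ once more to a compact non-null set on which $s\mapsto u_s^*$ is weak$^*$ continuous, and such that, for \emph{every} $s\in A$, \eqref{eq:pos} holds for almost all $t\in A$. Property \eqref{eq:b} is inherited.

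\medskip\noindent\emph{Step 4: the curve.}
Take $\pi$ from Lemma \ref{lem:rearr}. The image under $\pi$ of Lebesgue measure on $[0,t)$ is dominated by $\mu$. So it has a density $\xi_t\in L^1(A)$, and $\|\xi_t-\xi_{t'}\|_1=|t-t'|$. Thus $\gamma(t)=T_1\xi_t$ is Lipschitz on $[0,1]$, and
\begin{equation}\label{eq:gamma}
u_s^*(\gamma(t))=\int_0^tb(s,\pi(r))\,dr .
\end{equation}
Let $N$ be a null set containing $0$ and $1$, such that every $t\in[0,1]\setminus N$ satisfies \eqref{eq:sides} and is a Lebesgue point of $\pi$. Take $v_1,v_2$ from Lemma \ref{lem:null}(i) for $N$. Let $N'\supseteq N$ be a null set outside which one of $v_1',v_2'$ vanishes, and take $v_3$ from Lemma \ref{lem:null}(ii) for $N'$. Define the Lipschitz curve
\[
\Gamma(t)=\gamma(t)+v_1(t)y_4+v_2(t)y_5+v_3(t)y_6 .
\]
Call a function on $[0,1]$ \emph{ascending} if it is nondecreasing and its derivative $D^+$ is positive at every point of $[0,1)$. Ascending functions are strictly increasing, and their convex combinations are ascending.

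For a probability measure $\nu$ on $A$ and $\theta\in[0,1]$ define, with a weak$^*$ integral,
\[
d^*_{\nu,\theta}=\int_Au_s^*\,d\nu(s)+\theta y_4^*+(1-\theta)y_5^*+y_7^* .
\]
By \eqref{eq:real} and \eqref{eq:gamma},
\[
d^*_{\nu,\theta}(\Gamma(t))=\int_A\int_0^tb(s,\pi(r))\,dr\,d\nu(s)+\theta v_1(t)+(1-\theta)v_2(t).
\]
All three terms are nondecreasing. Their sum is ascending, as the following cases for $t<1$ show.
\begin{itemize}
\item If $t\in N$, then $D^+$ is at least $\max\{\theta,1-\theta\}$.
\item If $t\notin N$ and $\nu$ is the Dirac measure at $\pi(t)$, then $D^+$ is at least $\delta$, by \eqref{eq:sides}.
\item If $t\notin N$ and $\nu$ is any other probability measure, then $D^+$ is at least $\int_A(s-\pi(t))^2\,d\nu(s)>0$. This follows from \eqref{eq:pos}, because $t$ is a Lebesgue point of $\pi$.
\end{itemize}
The function $(y_6^*+y_7^*)\circ\Gamma=v_3$ is ascending as well.

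Let $\Delta_0\subseteq Z^*$ be the convex hull of $y_6^*+y_7^*$ and all $d^*_{\nu,\theta}$. The functionals $d^*_{\nu,\theta}$ form a continuous affine image of a compact convex set, so $\Delta_0$ is weak$^*$ compact. Every $d^*\in\Delta_0$ satisfies $d^*(y_7)=1$ and makes $d^*\circ\Gamma$ ascending. Moreover,
\begin{equation}\label{eq:flat}
\forall t\in(0,1],\ \exists d^*\in\Delta_0:\quad D_-(d^*\circ\Gamma)(t)=0 .
\end{equation}
For $t\in N'$ take $d^*=y_6^*+y_7^*$. For $t\notin N'$ take $d^*_{\nu,\theta}$, where $\nu$ is the Dirac measure at $\pi(t)$ and $\theta\in\{0,1\}$ selects the one of $v_1,v_2$ with derivative zero at $t$. Then apply the first inequality in \eqref{eq:sides}.

\medskip\noindent\emph{Step 5: the cone.}
Let $M$ be a norm bound for $\Delta_0$ and put
\[
\Delta_1=\{y^*\in Y^*\mid\|y^*\|\leq M,\ y^*|_Z\in\Delta_0\}.
\]
By the Hahn--Banach theorem, every element of $\Delta_0$ has an extension in $\Delta_1$. Let $\ell\in Y^*$ extend $y_4^*+y_5^*+y_7^*$, so that $\ell(\Gamma(t))=t$ and $\ell(y_7)=1$. Choose $\kappa>0$ with $\kappa\|y_7\|\leq1/2$ and $\kappa\operatorname{Lip}(\Gamma)\leq1/2$, and put
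\[
\Delta=\co\big(\Delta_1\cup(\ell+\kappa B_{Y^*})\big).
\]
As the convex hull of two weak$^*$ compact convex sets, $\Delta$ is weak$^*$ compact. For every $y^*\in\Delta$ we have $y^*(y_7)\geq1/2$, and $y^*\circ\Gamma$ is ascending. So $C=C_\Delta$ from \eqref{eq:cone} is an ordering cone with $C^+=\R_+\Delta$. It has a bounded base, since $\ell(y)\geq\kappa\|y\|$ on $C$.

Put $f=-\Gamma$. For $w^*\in W^*$ the function $w^*\circ f$ is strictly decreasing, and $(w^*\circ f)^\downarrow(t,1)=-D^+(w^*\circ\Gamma)(t)<0$ on $[0,1)$. Hence it is pseudoconvex. For $t>0$,
\[
(w^*\circ f)^\downarrow(t,-t)=t\,D_-(w^*\circ\Gamma)(t),
\]
and by \eqref{eq:flat} this vanishes for some $w^*\in W^*$. At $t=0$ the inequality in \eqref{eq:mvi} is trivial. Thus $f$ is a Lipschitz counterexample, and (e) fails.
\pend

\subsection{Other cones and set-valued functions}

We now look beyond the assumptions of Corollary \ref{cor:set} and Theorem \ref{thm:vector}. All examples come from the function
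\[
k(t,s)=t^2-2st-3\max\{t-s,0\},\qquad s,t\in[0,1].
\]
Its right derivative in $t$ is $2(t-s)<0$ for $t<s$, and $2(t-s)-3<0$ for $t\geq s$. Its left derivative in $t$ vanishes at $t=s>0$. By dominated convergence, for every probability measure $\nu$ on $[0,1]$ the Lipschitz function
\[
k_\nu(t)=\int k(t,s)\,d\nu(s)
\]
has a negative right derivative on $[0,1)$. So it is strictly decreasing and pseudoconvex. If all the functions $k(\cdot,s)$ occur among the scalarizations of a function with domain $[0,1]$, then $x_0=0$ solves \eqref{eq:mvi}.

The pointwise order on an infinite dimensional space $\mathcal C(K)$ of continuous functions has no bounded base, but it admits a complete answer. A compact Hausdorff space $K$ is \emph{scattered} if every nonempty subset has a relatively isolated point. If $K$ is scattered, all its metrizable continuous images are countable; otherwise $K$ maps continuously onto $[0,1]$, see \cite{PS}.

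\begin{theorem}\label{thm:CK}
Let $K\neq\emptyset$ be a compact Hausdorff space and let $Y=\mathcal C(K)$ be ordered by the cone of nonnegative functions. If $K$ is scattered, \eqref{eq:mvi} is equivalent to weak efficiency for every $f:S\to Y$ satisfying \eqref{eq:H} and \eqref{eq:P}. Otherwise there is a Lipschitz counterexample.
\end{theorem}
\proof
Take $e=1$. Then $W^*$ consists of the Radon probability measures on $K$, and its extreme points are the Dirac measures. If $\chi:K\to[0,1]$ is a continuous surjection, then $f(t)=k(t,\chi(\cdot))$ is a Lipschitz counterexample.

Let $K$ be scattered. Weak efficiency implies \eqref{eq:mvi} as in Theorem \ref{thm:vector}. If $x_0$ is not weakly efficient, we obtain $g(t)=f(x_t)$ and \eqref{eq:ext} as in that proof. The functions $g_p(t)=g(t)(p)$, $p\in K$, are decreasing and l.s.c., hence right continuous, on $[0,\tau)$. So they are determined there by their values at rational points. The continuous map $p\mapsto(g_p(r))_{r\in\mathbb Q\cap[0,\tau)}$ has a metrizable, hence countable, range. Thus there are only countably many different functions $g_p$ on $[0,\tau)$, and all of them are differentiable at some $t\in(0,\tau)$. By \eqref{eq:ext}, $g_p'(t)<0$. Fatou's lemma gives, for every $w^*\in W^*$,
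\[
\liminf_{h\downarrow0}\int_K\frac{g_p(t-h)-g_p(t)}{h}\,dw^*(p)\geq\int_K-g_p'(t)\,dw^*(p)>0 .
\]
Hence \eqref{eq:mvi} fails at $x_t$.
\pend

The last result shows that the alternative (i) or (ii) cannot be deleted from Theorem \ref{thm:vector}, and that regular points cannot be deleted from Theorem \ref{thm:set}.

\begin{proposition}\label{prop:ex}
\begin{enumerate}[(a)]
\item Every infinite dimensional Banach space has an ordering cone which admits a counterexample.
\item If the ordering cone $C\subseteq Y$ is not a half-space, there is $F:\R\to\mathcal P(Y)$, with values of at most two points, which satisfies \eqref{eq:mvi} and all assumptions of \cite[Theorem 3.1]{CRS} except pseudoconcavity, although $x_0=0$ is not a weak minimizer.
\end{enumerate}
\end{proposition}
\proof
(a) For a dyadic interval $I\subseteq[0,1]$, let $H_I$ be the primitive, vanishing at $0$, of the $L^2$-normalized Haar function of $I$. Then $\sum_{|I|=2^{-j}}|H_I|\leq2^{-j/2}$. Parseval's identity gives $\min\{s,t\}=st+\sum_IH_I(s)H_I(t)$, so
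\[
k(t,s)=t^2-3t+st+3\sum_IH_I(s)H_I(t).
\]
Take a normalized basic sequence in $Y$ and norm preserving extensions of its coefficient functionals. Index this bounded biorthogonal system by $1$, $2$ and the intervals $I$. Put
\begin{align*}
f(t)&=(t^2-3t)y_1+ty_2+3\sum_IH_I(t)y_I,\\
(Ly)(s)&=y_1^*(y)+sy_2^*(y)+\sum_IH_I(s)y_I^*(y).
\end{align*}
Both series converge uniformly, so $f$ is continuous and $L:Y\to\mathcal C[0,1]$ is bounded. Also $Ly_1=1$ and $Lf(t)=k(t,\cdot)$. Let $\Delta$ be the image of the probability measures under $L^*$. For the cone $C_\Delta$ and $e=y_1$, the scalarizations of $f$ are exactly the functions $k_\nu$.

(b) The set $W^*$ has at least two points, so some $y\in Y$ is not constant on it. Replacing $y$ by a linear combination of $y$ and $e$, we may assume $\{w^*(y)\mid w^*\in W^*\}=[0,1]$. Put
\[
F(t)=\{t^2e-2ty,\ t^2e-2ty+3(y-te)\}\qquad(0\leq t\leq1),
\]
and $F(t)=\emptyset$ elsewhere. Then $F$ is upper Hausdorff continuous and $\vp_{w^*}=k(\cdot,w^*(y))$ on $[0,1]$. This gives pseudoconvexity and \eqref{eq:mvi}. But $F(0)=\{0,3y\}$ and $y-2e\in F(1)$. Hence $F(0)\subseteq F(1)+e+C$, and $F(1)\ll F(0)$. Also $F(0)+C=C\neq Y$.
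\pend

\section{Conclusion}

Let us say that the \emph{pseudoconvex Minty principle} holds for an ordering cone if \eqref{eq:mvi} is equivalent to weak efficiency for all vector functions satisfying \eqref{eq:H} and \eqref{eq:P}. Our results combine as follows.

\begin{corollary}
Let $Y\neq\{0\}$ be a Banach space. The pseudoconvex Minty principle holds
\begin{enumerate}[(a)]
\item for all ordering cones in $Y$ if and only if $\dim Y<\infty$;
\item for all ordering cones in $Y$ with a bounded base if and only if $Y$ has {\rm(SD)}, which for weakly sequentially complete $Y$ means that $Y$ has the RNP;
\item for the cone of nonnegative functions in $Y=\mathcal C(K)$ if and only if $K$ is scattered.
\end{enumerate}
\end{corollary}
\proof
If $\dim Y<\infty$, pass to $Y/(C\cap-C)$. This preserves \eqref{eq:H}, the scalarizations and weak efficiency. The image of $C$ is closed and pointed, so it has a bounded base, and Theorem \ref{thm:vector} applies. The converse in (a) is Proposition \ref{prop:ex}(a). Part (b) follows from Theorem \ref{thm:char} and Proposition \ref{prop:SD}, and part (c) is Theorem \ref{thm:CK}.
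\pend

The positive half of (a) is the finite dimensional situation already treated in \cite{CGR08}. Parts (a) and (b) concern whole classes of cones. Apart from (c), we have not characterized the principle for a single given cone.

\section{Appendix}

We prove the two lemmas used in Theorem \ref{thm:char}.

\medskip\noindent{\sc Proof of Lemma \ref{lem:rearr}.}\quad
Let $|b|\leq M$. For $n\geq2$, an \emph{$n$-pair} consists of disjoint non-null Borel sets $J,J'\subseteq A$, each of diameter at most $1/n$, such that $\mu(J)=n\mu(J')$ and, for every $s\in J'$,
\begin{equation}\label{eq:pair}
\frac1{\mu(J)}\int_Jb(s,\cdot)\,d\mu\ \begin{cases}<1/n,&\text{if $n$ is odd,}\\>\delta-1/n,&\text{if $n$ is even.}\end{cases}
\end{equation}

Every non-null Borel set $B\subseteq A$ contains an $n$-pair. To see this, let $G$ be the subset of $B\times B$ where $b<1/(2n)$ for odd $n$, and where $b>\delta-1/(2n)$ for even $n$. By \eqref{eq:b} it has positive measure, and hence a density point off the diagonal. Given $\eta\in(0,1/2)$, choose disjoint intervals $I',I$ of equal length $h\leq1/n$ such that $(I'\times I)\setminus G$ has measure at most $\eta^2h^2$. The set of $s\in I'$ with
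\[
|\{t\in I\mid(s,t)\notin G\}|\leq\eta h
\]
is contained in $B$ and has measure at least $(1-\eta)h$. Put $J=I\cap B$, so that $(1-\eta)h\leq|J|\leq h$. If $\eta$ is small in terms of $n$, $M$ and $\delta$, all these $s$ satisfy \eqref{eq:pair}. Choose among them a Borel set $J'$ of Lebesgue measure $|J|/n\leq h/2$. This is the required pair.

It follows that a maximal family of mutually disjoint $n$-pairs in $B$, which is countable, covers $B$ up to a null set.

We now define \emph{cells} $P\subseteq A$ and intervals $I_P$ of the form $[\alpha,\beta)$ with $|I_P|=\mu(P)$. The only cell of stage $1$ is $A$, with $I_A=[0,1)$. At stage $n\geq2$, split every cell $P$ of stage $n-1$, up to a null set, into $n$-pairs $(J,J')$. These sets $J$ and $J'$ are the cells of stage $n$. Split $I_P$ into consecutive intervals of lengths $\mu(J\cup J')$, and each of these into $I_J$ and $I_{J'}$. Place $I_J$ on the left if $n$ is odd, and on the right if $n$ is even.

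Each $t\in[0,1)$ lies in exactly one interval of each stage. The corresponding cells decrease and their diameters tend to zero. Let $\pi(t)$ be the common point of their closures. The map $\pi$ is Borel, being a uniform limit of countably valued Borel maps.

For a cell $P$ and a continuous function $\psi$ on $A$, splitting $P$ into cells of stage $n$ and letting $n\to\infty$ gives $\int_{I_P}\psi\circ\pi=\int_P\psi\,d\mu$. So $\pi$ carries Lebesgue measure on $I_P$ to $\mu|_P$. In particular, outside one null set, $t\in I_P$ implies $\pi(t)\in P$ for all cells $P$.

Let $E_n$ be the union of the intervals $I_{J'}$ of stage $n$. It fills the fraction $1/(n+1)$ of every interval of stage $n-1$, and the earlier sets $E_j$ are unions of such intervals. Hence the sets $E_n$ are independent, with $|E_n|=1/(n+1)$. By the second Borel--Cantelli lemma, almost every $t$ lies in $E_n$ for infinitely many odd and infinitely many even $n$.

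Let $t\in I_{J'}$ at stage $n$, with $\pi(t)\in J'$. For odd $n$, let $t-h$ be the left endpoint of $I_J$. Then $[t-h,t)$ consists of $I_J$ and an interval of length at most $|I_J|/n$. So the mean of $b(\pi(t),\pi(\cdot))$ over it differs by at most $2M/n$ from the mean in \eqref{eq:pair} with $s=\pi(t)$. For even $n$ the same holds for $[t,t+h)$, where $t+h$ is the right endpoint of $I_J$. In both cases $0<h\leq2/(n|A|)$. This proves \eqref{eq:sides}.
\pend

The second proof adapts the classical construction, by nested open sets, of a Lipschitz function which is not differentiable on a given null set; compare \cite{Zah}.

\medskip\noindent{\sc Proof of Lemma \ref{lem:null}.}\quad
Let $U_0=\R$, and let $U_1\supseteq N$ be open and of finite measure. Given $U_j$ with $j\geq1$, choose an open set $U_{j+1}$ with $N\subseteq U_{j+1}\subseteq U_j$ such that, for every component $(\alpha,\beta)$ of $U_j$,
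\[
\int_{U_{j+1}\cap(\alpha,\beta)}\frac{dr}{\min\{r-\alpha,\beta-r\}}\leq2^{-j}.
\]
This is possible by outer regularity. For all $t\in[\alpha,\beta]$ it follows that
\begin{equation}\label{eq:thin}
|U_{j+1}\cap(\alpha,t)|\leq2^{-j}(t-\alpha),\qquad|U_{j+1}\cap(t,\beta)|\leq2^{-j}(\beta-t).
\end{equation}
In particular $|U_j|\to0$.

Let $V$ be the union of the sets $U_j\setminus U_{j+1}$ with $j$ even. Let $\vartheta=1/j$ on $U_j\setminus U_{j+1}$ for odd $j$, and $\vartheta=1$ elsewhere. Let $v_1$, $v_2$, $v_3$ be the primitives, vanishing at $0$, of $1_V$, $1-1_V$ and $\vartheta$. Then $v_1(t)+v_2(t)=t$, and almost everywhere one of $v_1',v_2'$ vanishes.

Let $t\in\bigcap_jU_j$, a set which contains $N$, and let $(\alpha_j,\beta_j)$ be the component of $U_j$ containing $t$. By \eqref{eq:thin}, the proportion of $V$ in $(t,\beta_j)$ tends to $1$ along even $j$ and to $0$ along odd $j$. Hence $D^+v_1(t)=D^+v_2(t)=D^+v_3(t)=1$. For odd $j$ the mean of $\vartheta$ over $(\alpha_j,t)$ is at most $1/j+2^{-j}$, so $D_-v_3(t)=0$.

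Finally, let $t\notin U_j$ for some $j\geq1$. For $h>0$, the set $U_j\cap(t,t+h)$ is a union of initial segments of components of $U_j$. So \eqref{eq:thin} gives $|U_{j+1}\cap(t,t+h)|\leq h/2$. Since $\vartheta\geq1/j$ outside $U_{j+1}$, we obtain $D^+v_3(t)\geq1/(2j)>0$.
\pend

\end{document}
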